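# Constant Rank along Faces and Constraint Qualifications of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Echagüe and Schuverdt (J. Optim. Theory Appl. 146:255–266, 2010) showed that, under the constant-rank constraint qualification, every multiplier at a local minimizer satisfies the strong second-order necessary condition. For $C^2$ data, we obtain a stronger conclusion from a weaker hypothesis, called constant rank along faces. Every multiplier extends to a Lipschitz multiplier function with which the solution is an unconstrained local minimizer of the Lagrangian. The hypothesis is also necessary for this to hold for all objectives. For $C^k$ constraints with a local error bound, we characterize the corresponding property of order $k\ge2$, and we show that only the faces of the linearized cone with at most $k$ facets matter. For polynomial constraints of degree at most $\delta\ge 2$ in $n\ge2$ variables, the property of order $\delta^n$ is equivalent to constant rank along faces, and this order is sharp.

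**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Higher-order optimality conditions

## 1 Introduction

Consider the nonlinear program

$$\min f(x),\quad\text{s.t.}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\le0,\ i\in A, \tag{1}$$

where $E$ and $A$ are disjoint finite sets and all functions are of class $C^2$ on $\mathbb R^n$. Let $\Omega$ be the feasible set and $I=E\cup A$. We work near a feasible point $x^*$, so we discard the inequalities that are inactive there and assume that $c(x^*)=0$. The Lagrangian and the cone of admissible multipliers are

$$l(x,\lambda)=f(x)+\lambda^Tc(x),\qquad K=\{\lambda\in\mathbb R^I:\lambda_i\ge0,\ i\in A\}.$$

A Karush/Kuhn-Tucker (KKT) multiplier is a vector $\lambda\in K$ with $\nabla_xl(x^*,\lambda)=0$. For $\lambda\in K$, put $S(\lambda)=E\cup\{i\in A:\lambda_i>0\}$. A KKT multiplier satisfies the *strong second-order necessary condition* (SSONC) if

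$$d^T\nabla^2_{xx}l(x^*,\lambda)d\ge0 \tag{2}$$

on the critical cone. This cone is defined by $\nabla c_i(x^*)^Td=0$ for $i\in S(\lambda)$ and $\nabla c_i(x^*)^Td\le0$ for the other indices.

The Mangasarian-Fromovitz constraint qualification (MFCQ) yields KKT multipliers at a local minimizer, but all of them may violate (2); see [1, 2]. Janin's constant-rank constraint qualification (CRCQ, [3]) behaves better. Under CRCQ, Andreani, Echagüe and Schuverdt [4, Theorem 3.1] proved that *every* KKT multiplier at a local minimizer satisfies SSONC.

Later work kept this conclusion and weakened the hypothesis. The rank assumptions used include the relaxed CRCQ [5], a condition attached to the critical cone [6], and the strong constant rank of the subspace component (Strong CRSC, [7]). The recent Strong C-CRSC [8] is weaker than the last of these. It implies the reformulated McCormick condition, which asks for suitable feasible arcs; see [8, Definition 2.1]. Abadie-type assumptions also suffice [9, 10], and the weakest qualifications for second-order conditions with a single multiplier are characterized in [11].

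Higher-order necessary conditions, expressed through feasible arcs or higher-order tangent sets, can be found in [12, 13].

We ask how far the *conclusion* of [4, Theorem 3.1] can be strengthened, and which rank assumption each strengthening requires. The strongest conclusion that we consider is the existence of a Lipschitz function $\eta$ with values in $K$ such that

$$\eta(x^*)=\lambda,\qquad l(x,\eta(x))\ge f(x^*)\quad\text{for all }x\in\mathbb R^n\text{ near }x^*. \tag{3}$$

Property (3) implies SSONC. Unlike SSONC, it also implies that $x^*$ is a local minimizer, because $l(x,\eta(x))\le f(x)$ on $\Omega$. If we allow an error $o(\|x-x^*\|^k)$ and ask for the Lipschitz estimate only at $x^*$, we obtain a condition of order $k$. For $k=2$, it is equivalent to SSONC. We prove three results.

(i) Property (3) holds for every objective locally minimized at $x^*$ and every KKT multiplier if and only if the constraints have *constant rank along faces* (Theorem 3.1). This condition is strictly weaker than CRCQ, the relaxed CRCQ and Strong CRSC.

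(ii) For $C^k$ constraints with a local error bound, the analogous statement of order $k$ is equivalent to a rank condition on the derivatives at $x^*$. Only faces with at most $k$ facets have to be tested, and this number is sharp (Theorem 3.2 and Remark 3.5).

(iii) For analytic constraints, the statements of all orders hold together exactly under constant rank along faces. For polynomial constraints of degree at most $\delta\ge2$, the single order $\delta^n$ is decisive, and for $n\ge2$ no lower order is (Theorem 3.3).

Multipliers that depend on $x$ are classical in exact penalty methods, where linear independence of the gradients is assumed [14, 15]. Polynomial multiplier functions certify global optimality in [16], under assumptions that include linear independence, strict complementarity and second-order sufficiency. Theorem 3.1 needs none of these three assumptions, and it allows $\eta(x^*)$ to be any KKT multiplier.

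Section 2 introduces the rank conditions and the optimality conditions. Section 3 contains the three theorems, their proofs and the examples. Section 4 has some closing comments.

## 2 Definitions

For $E\subseteq S\subseteq I$, let

$$r_S(x)=\sum_{i\in S}|c_i(x)|+\sum_{i\notin S}\max\{c_i(x),0\},\qquad\Omega_S=\{x:r_S(x)=0\},$$

$$F_S=\{d:\nabla c_i(x^*)^Td=0,\ i\in S;\ \ \nabla c_i(x^*)^Td\le0,\ i\notin S\}.$$

Thus $\Omega_E=\Omega$, and $F_E$ is the linearized cone. The cones $F_S$ are the faces of $F_E$, and we simply call them *faces*. The critical cone is $F_{S(\lambda)}$. A *facet* of a face $F$ is a face contained in $F$ whose dimension is $\dim F-1$.

We say that $\Omega_S$ has an *error bound* if $\operatorname{dist}(x,\Omega_S)\le\kappa r_S(x)$ for some $\kappa>0$ and all $x$ near $x^*$. It satisfies the *Abadie condition* if its Bouligand tangent cone at $x^*$ equals $F_S$.

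With a face $F$, we associate

$$J=\{i\in I:\nabla c_i(x^*)^Td=0\ \ \forall d\in F\},\qquad T=\operatorname{span}F=\{d:\nabla c_i(x^*)^Td=0,\ i\in J\}.$$

The relative interior $\operatorname{ri}F$ consists of the $d\in T$ with $\nabla c_i(x^*)^Td<0$ for all $i\notin J$. It is nonempty and open in $T$.

A *basis* of $F$ is a set $B\subseteq J$ such that $\{\nabla c_i(x^*)\}_{i\in B}$ is a basis of $T^\perp$. Writing $c_B=(c_i)_{i\in B}$, we set

$$M_B=\{x:c_B(x)=0\},\qquad P_B=\{x\in M_B:c_i(x)\le0,\ i\notin J\},$$

$$e_B(x)=\sum_{j\in J}\operatorname{dist}\big(\nabla c_j(x),\ \operatorname{span}\{\nabla c_i(x):i\in B\}\big).$$

Near $x^*$, the equality $e_B(x)=0$ means that $\{\nabla c_i\}_{i\in J}$ has the same rank at $x$ as at $x^*$.

**Definition 2.1** The constraints have *constant rank along faces* (CRAF) at $x^*$ if every face has a basis $B$ such that $e_B(x)=0$ for all $x\in P_B$ near $x^*$.

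CRCQ requires every subfamily of the gradients to have constant rank in a full neighborhood of $x^*$. The relaxed CRCQ and Strong CRSC require this of fewer subfamilies, but these still include the sets $J$ of all faces. Hence each of the three conditions implies CRAF.

The constraints $x_2\le0$ and $-x_2(1+x_1)\le0$ satisfy CRAF at the origin and violate all three conditions. The idea of testing the rank only on a manifold defined by some of the constraints comes from the constrained CRSC; see [8, Definition 3.3].

**Definition 2.2** Let $c$ be of class $C^k$, $k\ge2$. A face has *constant rank to order $k$* if it has a basis $B$ such that $e_B(x)=o(\|x-x^*\|^{k-1})$ as $x\to x^*$ in $P_B$.

**Definition 2.3** A KKT multiplier $\lambda$ satisfies the *exact Lagrange condition* if (3) holds with a Lipschitz function $\eta$ taking values in $K$. It satisfies the *Lagrange condition of order $k$*, denoted by $\mathrm{LC}_k$, if there is a function $\eta$ with values in $K$ such that

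$$\eta(x)=\lambda+O(\|x-x^*\|),\qquad l(x,\eta(x))\ge f(x^*)-o(\|x-x^*\|^k).$$

For small $\varepsilon\ge0$, the maximum of $l(x,\eta)$ over the $\eta\in K$ with $\|\eta-\lambda\|_\infty\le\varepsilon$ is $l(x,\lambda)+\varepsilon r_{S(\lambda)}(x)$. Therefore, $\mathrm{LC}_k$ holds if and only if, for some $\rho\ge0$,

$$l(x,\lambda)+\rho\|x-x^*\|\,r_{S(\lambda)}(x)\ge f(x^*)-o(\|x-x^*\|^k). \tag{4}$$

For $C^k$ data, (4) depends only on the derivatives at $x^*$ of order at most $k$. It implies that $f(x)\ge f(x^*)-o(\|x-x^*\|^k)$ on $\Omega$. The exact Lagrange condition implies $\mathrm{LC}_k$ for every $k$.

**Definition 2.4** The constraints are *qualified of order $k\ge2$* at $x^*$ if, for every $C^2$ objective that has a local minimum on $\Omega$ at $x^*$, KKT multipliers exist and all of them satisfy $\mathrm{LC}_k$.

## 3 Main Results

In all proofs, we normalize $x^*=0$ and $f(0)=0$. We use Robinson's theorem [17] that a $C^1$ system satisfying MFCQ at a point has an error bound near that point.

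Let $B$ be a basis of a face. By the implicit function theorem, $M_B$ is parametrized near $0$ by

$$\pi(y)=y+u(y),\qquad y\in T,\quad u(y)\in T^\perp,\quad u(0)=0,\quad Du(0)=0.$$

The map $\pi$ is as smooth as $c$. Put $\varphi_i=c_i\circ\pi$. The range of $D\pi(y)$ is the orthogonal complement of $\{\nabla c_i(\pi(y))\}_{i\in B}$, and $D\pi(y)$ is close to the inclusion of $T$. Hence, for small $y$,

$$\tfrac12e_B(\pi(y))\le\sum_{j\in J}\|\nabla\varphi_j(y)\|\le2e_B(\pi(y)). \tag{5}$$

Five auxiliary results precede the main theorem. The first shows that being qualified of order 2 is exactly the conclusion of [4, Theorem 3.1].

**Proposition 3.1** *A KKT multiplier satisfies $\mathrm{LC}_2$ if and only if it satisfies SSONC.*

*Proof* Let $S=S(\lambda)$ and $H=\nabla^2_{xx}l(0,\lambda)$, so that $l(x,\lambda)=\frac12x^THx+o(\|x\|^2)$. If $d\in F_S$, then $r_S(td)=O(t^2)$ as $t\downarrow0$. Thus (4) with $k=2$ gives $d^THd\ge0$.

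Conversely, assume SSONC, and let $d$ be the projection of $x$ onto $F_S$. Then $\|d\|\le\|x\|$, and Hoffman's error bound for linear systems [18] gives $\|x-d\|=O(r_S(x)+\|x\|^2)$. Since

$$x^THx\ge d^THd-2\|H\|\|x\|\|x-d\|\ge-2\|H\|\|x\|\|x-d\|,$$

we obtain (4) with $k=2$. □

The second is the exact penalty argument of Clarke [19], with the bound on the multiplier made explicit.

**Proposition 3.2** *Suppose that $\operatorname{dist}(\cdot,\Omega_S)\le\kappa r_S$ on an open set $U$. Let $z\in U$ be a local minimizer on $\Omega_S$ of a $C^1$ function $\psi$. Then there is $\zeta\in\mathbb R^I$ such that*

$$\nabla\psi(z)+Dc(z)^T\zeta=0,\qquad\|\zeta\|_\infty\le\kappa\|\nabla\psi(z)\|,$$

*and $\zeta_i\ge0$, $\zeta_ic_i(z)=0$ for all $i\notin S$.*

*Proof* Let $\sigma>\|\nabla\psi(z)\|$. For $x$ near $z$ and a nearest point $y\in\Omega_S$,

$$\psi(x)\ge\psi(y)-\sigma\|x-y\|\ge\psi(z)-\sigma\kappa r_S(x).$$

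So $z$ is an unconstrained local minimizer of $\psi+\sigma\kappa r_S$. The sum rule for generalized gradients gives a vector $\zeta$ with the stated equation and signs, and with $\|\zeta\|_\infty\le\sigma\kappa$. Let $\sigma\downarrow\|\nabla\psi(z)\|$ and take a convergent subsequence. □

The next estimate needs no constraint qualification.

**Proposition 3.3** *Let $E\subseteq S\subseteq I$, and let $B$ be a basis of the face $F=F_S$, with index set $J$. There is $\kappa>0$ such that, for $x$ near $x^*$ and every nearest point $y\in P_B$,*

$$\|x-y\|\le\kappa\big(r_S(x)+\|c_J(y)\|\big). \tag{6}$$

*Proof* Since $0\in P_B$, we have $\|y\|\le2\|x\|$. Any $d\in\operatorname{ri}F$ shows that the system defining $P_B$ satisfies MFCQ at $0$. As $S\subseteq J$, it follows that

$$\|x-y\|\le\kappa_0\Big(r_S(x)+\sum_{i\in J\setminus S}|c_i(x)|\Big). \tag{7}$$

For $j\in J\setminus S$, the vector $-\nabla c_j(0)$ lies in the polar cone of $F_S$. Apply Farkas' lemma to each such $j$ and add the resulting identities. This gives $\alpha\in\mathbb R^I$ with

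$$Dc(0)^T\alpha=0,\qquad\alpha_i\ge0\ \ (i\notin S),\qquad\alpha_i\ge1\ \ (i\in J\setminus S).$$

Multiplying the first relation by $d\in\operatorname{ri}F$, we see that $\alpha_i=0$ for $i\notin J$.

Let $\psi=\alpha^Tc$. From $|c_i|=2\max\{c_i,0\}-c_i$, we get

$$\sum_{i\in J\setminus S}|c_i(x)|\le\sum_{i\in J\setminus S}\alpha_i|c_i(x)|\le2\|\alpha\|_\infty r_S(x)+|\psi(x)|.$$

Since $\nabla\psi(0)=0$, we also have $|\psi(x)|\le\|\alpha\|\|c_J(y)\|+o(1)\|x-y\|$. Substitute these two bounds in (7), and absorb the last term in the left-hand side. □

For $z\in\Omega$ and $v\in\mathbb R^n$, define the closed convex set

$$\Lambda(z,v)=\{\eta\in K:Dc(z)^T\eta=v,\ \eta^Tc(z)=0\}.$$

Part (a) below is a face-by-face form of the reductions to MFCQ studied in [7, 8]. Part (b) is a Hoffman bound for $\Lambda(z,v)$ with a constant independent of $z$. It holds even though some subfamilies of the gradients may change rank.

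**Proposition 3.4** *Assume CRAF, and fix for each face a basis as in Definition 2.1. There are an open neighborhood $U$ of $x^*$ and constants $\kappa,\kappa'>0$ with the following properties.*

(a) *Let $E\subseteq S\subseteq I$, and let $J$ and $B$ belong to $F_S$. Then $\Omega_S$, $\Omega_J$ and $P_B$ coincide in $U$, and $\operatorname{dist}(\cdot,\Omega_S)\le\kappa r_S$ on $U$.*

(b) *If $z\in\Omega\cap U$ and $\Lambda(z,v)\ne\emptyset$, then*

$$\operatorname{dist}(\eta,\Lambda(z,v))\le\kappa'\|Dc(z)^T\eta-v\|\qquad\text{for all }\eta\in K.$$

*Proof* There are finitely many sets $S$, so neighborhoods and constants may be chosen separately for each of them.

(a) Let $Q=\{y\in T:\varphi_i(y)\le0,\ i\notin J\}$, and fix $d\in\operatorname{ri}F_S$. Choose an open ball $V\subseteq T$ around $0$ such that:

- $\nabla\varphi_i^Td<0$ on $V$ for $i\notin J$;
- $\nabla\varphi_j=0$ on $Q\cap V$ for $j\in J$, which is possible by CRAF and (5).

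Rescale $d$ so that $d\in V$. For small $y\in Q$, the segments $[0,d]$ and $[y,y+d]$ lie in $Q\cap V$. So does $[d,y+d]$, because $\varphi_i(d)<0$ for $i\notin J$. Each $\varphi_j$, $j\in J$, is constant on these three segments, and hence $\varphi_j(y)=\varphi_j(0)=0$.

Thus $c_J=0$ on $P_B$ near $0$, which means that $P_B\subseteq\Omega_J\subseteq\Omega_S$ locally. Now (6) reads $\operatorname{dist}(x,P_B)\le\kappa r_S(x)$. This gives both the reverse inclusion and the error bound.

(b) Fix $\eta'\in\Lambda(z,v)$, and let $\Delta=\|Dc(z)^T\eta-v\|$. Let $J$ and $B$ belong to the face $F=F_{S(\eta')}$. Since $z\in\Omega_{S(\eta')}$, part (a) gives $z\in P_B$ and $c_J(z)=0$.

Take a vector $\bar d\in\operatorname{ri}F$, depending only on $F$, with $\nabla c_i(0)^T\bar d\le-2$ for $i\notin J$. Its orthogonal projection $d$ onto $\ker Dc_B(z)$ tends to $\bar d$ as $z\to0$. After shrinking $U$, we therefore have $\nabla c_i(z)^Td\le-1$ for $i\notin J$. By CRAF, $\nabla c_i(z)^Td=0$ for $i\in J$. In particular, $v^Td=0$, because $\eta'$ is supported in $J$. Consequently,

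$$\sum_{i\notin J}\eta_i\le(v-Dc(z)^T\eta)^Td\le\kappa_1\Delta, \tag{8}$$

where $\kappa_1\ge1$ bounds the finitely many norms $\|\bar d\|$. If $\Delta=0$, this shows that $\eta\in\Lambda(z,v)$. So assume that $\Delta>0$.

Let $p=|A|$, and let $G$ bound all the norms $\|\nabla c_i\|$ on $U$, which we may take bounded. Put

$$R=\max\{2,\kappa(1+pG)\},\qquad\tau_s=\kappa_1R^s\Delta.$$

One of the $p+1$ disjoint intervals $(\tau_s,\tau_{s+1}]$, $0\le s\le p$, contains none of the numbers $\eta_i$, $i\in A$. For this $s$, let $S=E\cup\{i\in A:\eta_i>\tau_s\}$. By (8), $S\subseteq J$, and so $z\in\Omega_S$.

Let $\hat\eta$ agree with $\eta$ on $S$ and vanish elsewhere. The function $\psi=(\hat\eta-\eta')^Tc$ is nonnegative on $\Omega_S$ and vanishes at $z$. Moreover,

$$\|\nabla\psi(z)\|=\|Dc(z)^T\hat\eta-v\|\le\Delta+pG\tau_s\le(1+pG)\tau_s.$$

Proposition 3.2 yields $\zeta$ with $Dc(z)^T(\hat\eta+\zeta)=v$ and $\|\zeta\|_\infty\le\tau_{s+1}$. Outside $S$, we have $\zeta_i\ge0$ and $\zeta_ic_i(z)=0$. For $i\in S\cap A$, the choice of $s$ gives $\hat\eta_i>\tau_{s+1}\ge|\zeta_i|$. Hence $\hat\eta+\zeta\in\Lambda(z,v)$, and

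$$\|\eta-\hat\eta-\zeta\|_\infty\le\tau_s+\tau_{s+1}\le2\kappa_1R^{p+1}\Delta.$$

This proves (b). □

For the converse statements, one test objective per face is enough. Given a face $F$, let

$$f_F=-\sum_{i\in J\cap A}c_i.$$

This function is nonnegative on $\Omega$, so $x^*$ minimizes it.

**Proposition 3.5** *Let $B$ be any basis of a face $F$, and take $f=f_F$.*

(a) *If every KKT multiplier satisfies (3) with a $K$-valued function $\eta$ that is continuous at $x^*$, then $c_J=0$ on $P_B$ near $x^*$.*

(b) *If every KKT multiplier satisfies $\mathrm{LC}_k$, then $c_J(x)=o(\|x-x^*\|^k)$ on $P_B$.*

*Proof* Let $\lambda^0$ be the indicator vector of $J\cap A$, so that $l(\cdot,\lambda^0)\equiv0$. For $j\in J\setminus B$, let $\alpha^j$ be the vector supported in $B\cup\{j\}$ with $\alpha^j_j=1$ and $Dc(0)^T\alpha^j=0$. For small $\varepsilon>0$, both vectors $\lambda=\lambda^0\pm\varepsilon\alpha^j$ are KKT multipliers supported in $J$. On $M_B$, they give $l(x,\lambda)=\pm\varepsilon c_j(x)$.

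For each of these finitely many multipliers, the hypothesis provides $\eta(x)\in K$ with $\eta(x)\to\lambda$ and $l(x,\eta(x))\ge-\omega(x)$. We may use a common function $\omega\ge0$, with $\omega=0$ in case (a) and $\omega(x)=o(\|x\|^k)$ in case (b).

If $x\in P_B$ and $i\notin J$, then $\eta_i(x)c_i(x)\le0$. Therefore,

$$-\omega(x)\le\pm\varepsilon c_j(x)+\sum_{i\in J}(\eta_i(x)-\lambda_i)c_i(x).$$

Using both signs, we get $\varepsilon|c_j(x)|\le\omega(x)+o(1)\|c_J(x)\|$ for every $j\in J\setminus B$. Since $c_B(x)=0$, it follows that $\|c_J(x)\|=O(\omega(x))$. □

We can now prove the main theorem.

**Theorem 3.1** *For $C^2$ constraints, the following statements are equivalent.*

(a) *CRAF holds at $x^*$.*

(b) *For every $C^2$ objective that has a local minimum on $\Omega$ at $x^*$, KKT multipliers exist and all of them satisfy the exact Lagrange condition.*

(c) *For every such objective, every KKT multiplier satisfies (3) with a $K$-valued function $\eta$ that is continuous at $x^*$.*

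*In particular, at a local minimizer where CRAF holds, every KKT multiplier satisfies SSONC and all the conditions $\mathrm{LC}_k$.*

*Proof* (a) ⇒ (b). Choose a closed ball $U_0\subset U$ around $0$ such that $f\ge0$ on $\Omega\cap U_0$. KKT multipliers exist by Propositions 3.2 and 3.4(a). Fix one of them, $\lambda$, and choose $\rho>0$ such that

$$\|\nabla^2_{xx}l(y,\eta)\|\le\rho/2\qquad\text{for }y\in U_0,\ \|\eta-\lambda\|\le1.$$

We shall select $\eta(x)$ among the multipliers of a proximal problem. The estimate for proximal points in Step 2 is the usual one in the theory of prox-regular functions [20].

*Step 1: the proximal multipliers.* Let $q_x(y)=f(y)+\frac\rho2\|y-x\|^2$, and let $z(x)$ minimize $q_x$ on $\Omega\cap U_0$. From $q_x(z(x))\le q_x(0)$ and $f(z(x))\ge0$, we obtain

$$\|z(x)-x\|\le\|x\|,\qquad\|z(x)\|\le2\|x\|.$$

For small $x$, the point $z(x)$ is thus interior to $U_0$. By Proposition 3.2, the set

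$$\Lambda_x=\Lambda\big(z(x),-\nabla q_x(z(x))\big)$$

is nonempty. Proposition 3.4(b) gives

$$\operatorname{dist}(\eta,\Lambda_x)\le\kappa'\|\nabla_xl(z(x),\eta)+\rho(z(x)-x)\|,\qquad\eta\in K. \tag{9}$$

Put $a=4\kappa'\rho$. Since $\nabla_xl(0,\lambda)=0$, inequality (9) implies that $\operatorname{dist}(\lambda,\Lambda_x)\le a\|x\|$. From now on, $x$ is so small that also $2a\|x\|\le1$. The set

$$\Gamma(x)=\{\eta\in\Lambda_x:\|\eta-\lambda\|\le2a\|x\|\}$$

is nonempty, compact and convex, and $\Gamma(0)=\{\lambda\}$.

*Step 2: the Lagrangian inequality.* Let $\eta\in\Gamma(x)$ and $z=z(x)$. The function $y\mapsto l(y,\eta)+\frac\rho2\|y-x\|^2$ is strongly convex on $U_0$ with modulus $\rho/2$. At $z$, its gradient is zero and its value is $q_x(z)$. Hence

$$l(y,\eta)+\tfrac\rho2\|y-x\|^2\ge q_x(z)+\tfrac\rho4\|y-z\|^2,\qquad y\in U_0. \tag{10}$$

Taking $y=x$, we find that

$$l(x,\eta)\ge q_x(z)\ge0\qquad\text{for all }\eta\in\Gamma(x). \tag{11}$$

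Next take $y=z'=z(x')$ in (10). This point is feasible, so $q_x(z')-q_x(z)\ge\frac\rho4\|z-z'\|^2$. Adding the same inequality with $x$ and $x'$ interchanged gives

$$\rho(z-z')^T(x-x')\ge\tfrac\rho2\|z-z'\|^2.$$

Therefore, $\|z-z'\|\le2\|x-x'\|$.

*Step 3: a Lipschitz selection.* Let $\eta\in\Gamma(x)$ and $s=\|x-x'\|>0$. Apply (9) at $x'$, and subtract $\nabla_xl(z,\eta)+\rho(z-x)=0$ inside the norm. This gives $\eta'\in\Lambda_{x'}$ with

$$\|\eta-\eta'\|\le\kappa'\big(\tfrac{3\rho}2\|z-z'\|+\rho s\big)\le as.$$

In particular, $\|\eta'-\lambda\|\le2a\|x'\|+3as$. Choose also $\eta''\in\Lambda_{x'}$ with $\|\eta''-\lambda\|\le a\|x'\|$, and put

$$\theta=\frac{3s}{\|x'\|+3s},\qquad\tilde\eta=(1-\theta)\eta'+\theta\eta''\in\Lambda_{x'}.$$

Then $\|\tilde\eta-\lambda\|\le2a\|x'\|$, so $\tilde\eta\in\Gamma(x')$. Furthermore,

$$\|\tilde\eta-\eta\|\le as+3a\theta(\|x'\|+s)\le10as.$$

Thus $\Gamma$ is Lipschitz for the Hausdorff distance.

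The Steiner point of a nonempty compact convex subset of a Euclidean space belongs to the set, and it is a Lipschitz function of the set for the Hausdorff distance [21, Sect. 9.4]. Its use together with truncation by a ball also comes from that theory. Let $\eta(x)$ be the Steiner point of $\Gamma(x)$. Then $\eta$ is Lipschitz and $K$-valued, $\eta(0)=\lambda$, and (11) gives (3).

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Let $B$ be any basis of a face $F$. By Proposition 3.5(a), the functions $\varphi_j$, $j\in J$, vanish near $0$ on $Q=\{y\in T:\varphi_i(y)\le0,\ i\notin J\}$. Fix $d\in\operatorname{ri}F$. Every small $y\in Q$ is the limit, as $t\downarrow0$, of the points $y+td$, which are interior to $Q$. Hence $\nabla\varphi_j=0$ on $Q$ near $0$, and (5) gives CRAF.

The last assertion follows from Definition 2.3 and Proposition 3.1. □

*Remark 3.1* The function $\eta$ cannot always be chosen differentiable, even for linearly independent linear constraints. Minimize $x_1x_2$ subject to $x\ge0$. The multiplier at the origin is zero. A nonnegative function $\eta$ that vanishes and is differentiable at the origin has zero derivative there. So $l(x,\eta(x))=x_1x_2+o(\|x\|^2)$, which takes negative values arbitrarily near the origin.

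*Remark 3.2* Under CRAF, the arcs $\pi(td)$ with $d\in\operatorname{ri}F$ verify the reformulated McCormick condition. Hence the SSONC part of Theorem 3.1 also follows from [8, Theorem 2.2]. What Theorem 3.1 adds is the exact condition (3) and the necessity of CRAF.

*Remark 3.3* Explicit higher-order conditions follow by evaluating (4) on curves. For instance, let the data be $C^3$ and let $\lambda$ satisfy $\mathrm{LC}_3$. Let $d$ be a critical direction that gives equality in (2). Suppose that

$$\nabla c_i(x^*)^Tw+d^T\nabla^2c_i(x^*)d$$

is zero for $i\in S(\lambda)$, and nonpositive for the other indices with $\nabla c_i(x^*)^Td=0$. Along $x^*+td+\frac12t^2w$, $t\downarrow0$, we have $r_{S(\lambda)}=O(t^3)$. So (4) gives

$$3\,d^T\nabla^2_{xx}l(x^*,\lambda)w+D_x^3l(x^*,\lambda)[d,d,d]\ge0.$$

We now turn to a fixed order $k$. Given a face $F$, call $d\in T$ *attainable to order $k$* if there are numbers $t_\nu\downarrow0$ and points $x_\nu=x^*+t_\nu d+o(t_\nu)$ such that $c_J(x_\nu)=o(t_\nu^k)$.

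**Proposition 3.6** *Let $c$ be of class $C^k$, $k\ge2$, and let $B$ be a basis of a face $F$. The following statements are equivalent.*

(i) $e_B(x)=o(\|x-x^*\|^{k-1})$ *on $P_B$.*

(ii) $c_J(x)=o(\|x-x^*\|^k)$ *on $P_B$.*

(iii) *No nonzero homogeneous polynomial on $T$ of degree at most $k$ vanishes at all directions attainable to order $k$.*

(iv) *For every $j\in J$, the Taylor polynomial of degree $k$ of $\varphi_j$ at $0$ is zero.*

*These statements do not depend on $B$. When they hold, every $d\in T$ is attainable to order $k$.*

*Proof* By Taylor's formula and (5), statement (iv) implies (i) and (ii). It also makes every $d\in T$ attainable, through the points $\pi(td)$.

Assume (i) or (ii), and let $d\in\operatorname{ri}F$. Then $\pi(td)\in P_B$ for small $t\ge0$, and so $\varphi_j(td)=o(t^k)$ for $j\in J$. In case (i), this follows from (5) by integration in $t$. Thus the attainable directions contain a nonempty open subset of $T$, which proves (iii).

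Suppose that (iv) fails for some $j$. Let $q$ be the lowest nonzero homogeneous term of $\varphi_j$, of degree $s\le k$, and let $d$ be attainable. We have

$$\operatorname{dist}(x_\nu,M_B)=O(\|c_B(x_\nu)\|)=o(t_\nu^k),$$

so there are $y_\nu\in T$ with $\pi(y_\nu)=x_\nu+o(t_\nu^k)$. Projecting onto $T$ gives $y_\nu=t_\nu d+o(t_\nu)$. Hence

$$t_\nu^sq(d)+o(t_\nu^s)=\varphi_j(y_\nu)=c_j(x_\nu)+o(t_\nu^k)=o(t_\nu^k).$$

So $q(d)=0$, and (iii) fails. Finally, (iii) does not involve $B$. □

**Proposition 3.7** *Let $c$ be of class $C^k$, $k\ge2$. If every face with at most $k$ facets has constant rank to order $k$, then so does every face.*

*Proof* Otherwise, let $F$ be a face of least dimension without this property. It has distinct facets $F_1,\dots,F_{k+1}$, each of which has constant rank to order $k$.

The index set of $F_s$ contains that of $F$. By Proposition 3.6 applied to $F_s$, every direction in $\operatorname{span}F_s$ is therefore attainable to order $k$ for $F$.

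These spans are $k+1$ distinct hyperplanes of $T$, because $F_s=F\cap\operatorname{span}F_s$. A nonzero polynomial that vanishes on all of them is divisible by $k+1$ pairwise nonproportional linear forms. Its degree thus exceeds $k$. So $F$ satisfies Proposition 3.6(iii), a contradiction. □

**Theorem 3.2** *Let $c$ be of class $C^k$, $k\ge2$, and suppose that $\Omega$ has an error bound at $x^*$. The following statements are equivalent.*

(a) *The constraints are qualified of order $k$ at $x^*$.*

(b) *Every face has constant rank to order $k$.*

(c) *Every face with at most $k$ facets has constant rank to order $k$.*

*The error bound is not needed for* (a) ⇒ (b) *or for* (b) ⇔ (c).

*Proof* Propositions 3.5(b) and 3.6 give (a) ⇒ (b), and Proposition 3.7 gives (b) ⇔ (c).

Assume (b), and let $0$ be a local minimizer of $f$ on $\Omega$. KKT multipliers exist by Proposition 3.2. Fix one, $\lambda$. Let $S=S(\lambda)$, and let $B$ be a basis of $F_S$, with index set $J$.

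For small $x$, let $y$ be a nearest point of $P_B$. Then $\|y\|\le2\|x\|$, and $c_J(y)=o(\|x\|^k)$ by Proposition 3.6. Since $c_i(y)\le0$ for $i\notin J$, the error bound gives $\operatorname{dist}(y,\Omega)=o(\|x\|^k)$. As $f$ is locally Lipschitz and locally nonnegative on $\Omega$, we get $f(y)\ge-o(\|x\|^k)$. The multiplier $\lambda$ is supported in $J$, so also

$$l(y,\lambda)\ge-o(\|x\|^k).$$

On the segment $[x,y]$, we have $\|\nabla_xl(\cdot,\lambda)\|\le C\|x\|$ for a constant $C$. Together with (6), this yields

$$l(x,\lambda)\ge l(y,\lambda)-C\|x\|\|x-y\|\ge-C\kappa\|x\|r_S(x)-o(\|x\|^k).$$

This is (4). □

*Remark 3.4* For $k=2$, the test is a matter of linear algebra. With the vectors $\alpha^j$ from the proof of Proposition 3.5, we have $\varphi_j=((\alpha^j)^Tc)\circ\pi$, and these vectors span the linear relations among $\{\nabla c_i(x^*)\}_{i\in J}$. So Proposition 3.6(iv) becomes

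$$\sum_{i\in J}\alpha_i\nabla c_i(x^*)=0\quad\Longrightarrow\quad\sum_{i\in J}\alpha_i\,d^T\nabla^2c_i(x^*)d=0\ \text{ for all }d\in T. \tag{12}$$

Under an error bound, the conclusion of [4, Theorem 3.1] therefore holds for all objectives if and only if (12) holds on the faces with at most two facets.

This invariance with respect to the multiplier is known under CRCQ and its relaxations [7, 8, 22]. When (12) is assumed on all faces, its sufficiency also follows from the second-order conditions with direction-dependent multipliers in [23]. For $k=2$, the point of Theorem 3.2 is the reduction to faces with at most two facets.

*Remark 3.5* The number of facets in Theorem 3.2 is sharp. At the origin of $\mathbb R^{k+1}$, consider

$$x_1,\dots,x_k\ge0,\qquad z\ge0,\qquad z\ge x_1\cdots x_k.$$

MFCQ holds, so there is an error bound. Use sign constraints as bases. The functions $\varphi_j$, $j\in J$, vanish identically for every face except $\{x\ge0,\ z=0\}$. That face has exactly $k$ facets, and for it the last constraint gives $\varphi_j=x_1\cdots x_k$. Hence the constraints are not qualified of order $k$, and no face with fewer facets detects this.

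For $k\ge3$, these constraints are qualified of order $k-1$. So the hierarchy is strict. In particular, every multiplier at a local minimizer satisfies SSONC. Yet the reformulated McCormick condition fails, and so does the Abadie condition for the set where the last two constraints are active.

*Remark 3.6* Constraints that are qualified of order 2 may leave no multiplier satisfying $\mathrm{LC}_3$. The origin minimizes $z$ subject to $z\ge x^3$ and $z\ge-xy^2$. Both MFCQ and (12) hold. The multipliers are $(\mu,1-\mu)$ with $0\le\mu\le1$, and

$$l=\mu x^3-(1-\mu)xy^2.$$

On the plane $z=0$, inequality (4) with $k=3$ would force this nonzero odd form to be nonnegative.

Also, the error bound cannot be omitted from (b) ⇒ (a) in Theorem 3.2. The constraint $x^{k+1}=0$ in $\mathbb R$ satisfies (b), but SSONC fails for $f(x)=-x^2$.

The last theorem describes the top of the hierarchy. It assumes no error bound.

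**Theorem 3.3** *For real-analytic constraints, the following statements are equivalent.*

(a) *CRAF holds at $x^*$.*

(b) *The constraints are qualified of every order $k\ge2$ at $x^*$.*

(c) *Every set $\Omega_S$, $E\subseteq S\subseteq I$, satisfies the Abadie condition at $x^*$.*

*For polynomial constraints of degree at most $\delta$, where $\delta\ge2$, they are also equivalent to the following statement.*

(d) *The constraints are qualified of order $\delta^n$ at $x^*$.*

*For all $n\ge2$ and $\delta\ge2$, the order $\delta^n$ in* (d) *cannot be lowered.*

*Proof* Statement (a) implies (b) and (d) by Theorem 3.1. It also implies (c). Indeed, Proposition 3.4(a) gives $\pi(td)\in\Omega_S$ for $d\in\operatorname{ri}F_S$ and small $t\ge0$, and the tangent cone is closed and contained in $F_S$.

Under (b), every face has constant rank to every order, by Theorem 3.2. The same holds under (c): for a face $F=F_J$, each $d\in F$ is tangent to $\Omega_J$, hence attainable to every order, and Proposition 3.6(iii) applies. In both cases, the analytic functions $\varphi_j$, $j\in J$, have zero Taylor series. So they vanish near $0$, and (5) gives (a).

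Assume (d), and suppose that for some face and basis a function $\varphi_j$, $j\in J$, does not vanish identically near $0$. Let $s$ be the degree of its lowest nonzero homogeneous term. By Theorem 3.2 and Proposition 3.6, $s>\delta^n$.

Choose $d\in T$ at which that term is nonzero. The space $W=T^\perp\oplus\mathbb Rd$ has dimension $N=|B|+1\le n$. Let $t$ be the coordinate along $d$. Then $(c_B,t)$ is a system of local coordinates at $0$ on the complexification of $W$. On the curve $c_B=0$, the function $c_j$ equals $\varphi_j(td)$. So the origin is an isolated common zero of the $N$ polynomials $(c_B,c_j)$, with local algebra

$$\mathbb C\{t\}/(\varphi_j(td)).$$

Its multiplicity, which is the dimension of this algebra, equals $s$.

By Bézout's inequality, an isolated common zero of $N$ polynomials of degree at most $\delta$ in $N$ complex variables has multiplicity at most $\delta^N$ [24, Sect. 12.3]. Thus $s\le\delta^n$, a contradiction. So all the $\varphi_j$, $j\in J$, vanish near $0$, and (a) follows.

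For sharpness, we adapt a chain of equations that is familiar from the effective Nullstellensatz [25]:

$$x_{i+1}-x_i^\delta=0\quad(1\le i\le n-2),\qquad x_{n-1}^\delta-x_n\le0,\qquad x_{n-1}^\delta-x_n+x_n^\delta\le0.$$

MFCQ holds at the origin, and there are two faces. For the whole linearized cone, $J=E$ and the gradients are independent. The other face is the $x_1$-axis. Take as its basis the equalities and the first inequality. Then $M_B$ is the curve $(t,t^\delta,\dots,t^{\delta^{n-1}})$, on which the last constraint function equals $t^{\delta^n}$. By Theorem 3.2, the constraints are qualified of order $k$ exactly for $2\le k<\delta^n$. □

*Remark 3.7* The reformulated McCormick condition implies (c) of Theorem 3.3. For analytic constraints, the exact Lagrange condition therefore holds at local minimizers for every multiplier under that condition, and in particular under Strong C-CRSC [8].

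## 4 Conclusions

For $C^2$ data, the hypothesis of [4, Theorem 3.1] gives more than a second-order condition. Every multiplier at a local minimizer extends to a Lipschitz multiplier function that certifies local optimality. Constant rank along faces is the weakest assumption on the constraints under which this is true for all objectives.

At a finite order $k$, for $C^k$ constraints with an error bound, the corresponding assumption involves only derivatives at $x^*$ and faces with at most $k$ facets. The resulting hierarchy is strict. For analytic constraints its limit is CRAF, and for polynomial constraints of degree at most $\delta\ge2$ this limit is reached by order $\delta^n$.

Two questions are not settled here. At a fixed finite order, our sufficiency result assumes an error bound, so it does not contain the second-order results of [9, 10] for general $C^2$ data. A geometric description of order $k\ge3$ without that assumption would be of interest. Also, our characterizations concern all multipliers. We have not determined when at least one multiplier satisfies $\mathrm{LC}_k$ for $k\ge3$.
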